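\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{{\mathcal D}}

\title{On a short proof of the polynomial Lyapunov condition for the structural stability\\ of 2D Roesser models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Bachelier, Henrion, Yeganefar and Mehdi. The theorem characterizes the structural stability of discrete, continuous and mixed 2D Roesser models by linear matrix inequalities (LMIs) whose unknown is the Hermitian part of a matrix polynomial, over the unit circle or the extended imaginary axis. Both implications are read from one finite telescoping sum. No approximation theorem is used, no Lyapunov equation is solved, and the classical boundary test for 2D stability is obtained along the way. The original statement also covers the closed disc and the closed half-plane. We show that its necessity part is false on these sets, and that it becomes true when the unknown is a sum of Hermitian squares of matrix polynomials.
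\end{abstract}

\section{Motivation and introduction}
\label{sec:intro}

Image filters, repetitive processes and learning schemes evolve along two independent variables. A standard description of such systems is the Roesser model
\begin{equation}
\label{eq:roesser}
\begin{bmatrix}{\bf q}_1x_1\\ {\bf q}_2x_2\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\ A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}x_1\\ x_2\end{bmatrix},
\qquad x_i(j_1,j_2)\in\R^{k_i},
\end{equation}
where $A=[A_{ij}]$ is real and ${\bf q}_i$ is the shift or the derivative in $j_i$. There are thus four cases. We write $X'$ for the conjugate transpose, $X^H=X+X'$, and $\|X\|$ for the spectral norm. Each direction has a stability region $\cD_i$ and a Lyapunov expression $L_i$:
\[
\begin{array}{lll}
\mbox{shift:}&\cD_i=\{|\lambda|<1\},&L_i(F,X)=F'XF-X,\\[2pt]
\mbox{derivative:}&\cD_i=\{\operatorname{Re}\lambda<0\},&L_i(F,X)=F'X+XF.
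\end{array}
\]
A matrix is $\cD_i$-stable if its eigenvalues lie in $\cD_i$. On the Riemann sphere, put
\[
K=\{\delta\in\C\cup\{\infty\}:\ 1/\delta\notin\cD_2\},\qquad \Gamma=\partial K.
\]
Either $K$ is the closed unit disc and $\Gamma$ the unit circle, or $K$ is the closed right half-plane and $\Gamma$ the imaginary axis, both including $\infty$. These sets are compact. Finally, let
\[
M(\delta)=A_{11}+A_{12}(\delta^{-1}I-A_{22})^{-1}A_{21},\qquad M(0)=A_{11}.
\]
This rational matrix has no pole in $K$ when $A_{22}$ is $\cD_2$-stable.

Stability means structural stability: $\det(\operatorname{diag}(\lambda_1I,\lambda_2I)-A)\neq0$ whenever $\lambda_1\notin\cD_1$ and $\lambda_2\notin\cD_2$. (For $\lambda_i=\infty$, the $i$th block row is divided by $\lambda_i$ before taking the limit.) By taking $\lambda_1=\infty$, and then a Schur complement, this definition reads
\begin{equation}
\label{eq:stable}
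A_{22}\mbox{ is $\cD_2$-stable, and }M(\delta)\mbox{ is $\cD_1$-stable for all }\delta\in K.
\end{equation}
Our subject is the main theorem of Bachelier, Henrion, Yeganefar and Mehdi \cite[Theorem~1]{BHYM}, on which the LMI hierarchies of \cite{nDS13,TAC16} rest. We prove it in the following form.

\begin{theorem}
\label{th:main}
In each of the four cases, system~\eqref{eq:roesser} is stable if and only if there exist a matrix $Y$, an integer $\nu$ and
\begin{equation}
\label{eq:form}
P(\delta)=\Big(\sum_{h=0}^{\nu}P_h\delta^h\Big)^H,\qquad P_h\in\C^{k_1\times k_1},
\end{equation}
such that
\begin{equation}
\label{eq:Y}
Y>0,\qquad L_2(A_{22},Y)<0,
\end{equation}
and, for all $\delta\in\Gamma$,
\begin{equation}
\label{eq:P}
P(\delta)>0,\qquad L_1(M(\delta),P(\delta))<0.
\end{equation}
The equivalence also holds with $K$ in place of $\Gamma$, provided that \eqref{eq:form} is replaced by a finite sum $P(\delta)=\sum_kW_k(\delta)'W_k(\delta)$ in which the $W_k$ are matrix polynomials.
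\end{theorem}

If one value of $\nu$ works, so do all larger ones, by adding zero coefficients. The statement differs from the one printed in \cite{BHYM} on three points.

\begin{itemize}
\item[{\bf i)}] The sum in \eqref{eq:form} starts at $0$ rather than $1$. This corrects a misprint: without $P_0$, the matrix $P$ vanishes at the origin and has zero mean on the circle, so it cannot be positive definite on $\Gamma$.

\item[{\bf ii)}] A meaning must be given to $P(\infty)$. Since \eqref{eq:P} is unaffected by positive scaling of $P$, we require it at $\delta=\infty$ for the limit of $|\delta|^{-r}P(\delta)$, which must exist for some $r\geq0$. The point $\infty$ cannot be dropped. In the continuous case, $A_{11}=A_{22}=-1$ and $A_{12}=A_{21}=1$ give $M(\delta)=-1/(1+\delta)$. Then $P=1$ works at all finite points, but $M(\infty)=0$ violates \eqref{eq:stable}.

\item[{\bf iii)}] In \cite{BHYM}, the form \eqref{eq:form} is also asserted over $K$. Sufficiency over $K$ follows from Theorem~\ref{th:main}, since $\Gamma\subset K$. Necessity over $K$ is false in all four cases (Theorem~\ref{th:counter}), which is why the last sentence of Theorem~\ref{th:main} uses another form.
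\end{itemize}

Section~\ref{sec:earlier} recalls the earlier arguments. The new proof consists of Section~\ref{sec:sum} and the beginning of Section~\ref{sec:2D}.

\section{Earlier proofs}
\label{sec:earlier}

Two routes to a polynomial $P$ are in use. Both take sufficiency from the boundary test of Huang and \v{S}iljak \cite{Huang,Siljak}, which says that $K$ may be replaced by $\Gamma$ in \eqref{eq:stable}. For necessity, both start from the theorems of Lyapunov and Stein, which give a solution of \eqref{eq:P} at each point. The dependence of this solution on $\delta$ must then be controlled.

\begin{itemize}
\item[{\bf i)}] The analytic route is that of \cite{BHYM}, after Bliman \cite{Bliman04}. One finds a uniform margin, proves that the solution set is lower semicontinuous, applies Michael's selection theorem, and concludes by the Stone--Weierstrass theorem. Solving $L_1(M,P)=-I$ makes the selection unnecessary, but the approximation remains.

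\item[{\bf ii)}] The algebraic route is the shortest earlier one that we know. The equation $L_1(M,P)=-I$ is written as a linear system in the entries of $P$. One shows that this system is nonsingular and that its solution is positive definite. The solution is rational by Cramer's rule, and its denominator is cleared. This kind of argument underlies the degree bounds of Chesi and Middleton \cite{CM} in the mixed case.
\end{itemize}

Of these steps, only the clearing of a denominator is kept below. A Lyapunov matrix is written down directly, and its formula shows that it is positive definite and rational. It is built from stability on $\Gamma$ but is valid on $K$, so it also replaces the boundary test. Unlike the algebraic route, this does not bound $\nu$ in terms of $k_1$ and $k_2$. Such bounds are not part of Theorem~\ref{th:main}; see \cite{CM,Chesi22} for results on the degree.

The ingredients are classical. The finite sum is the usual adapted norm of a map that has a contractive power. The Cayley transform and repeated squaring appear in Smith's method for matrix equations \cite{Smith}. The closest work is Bliman's treatment of the discrete case \cite{Bliman02}, which, as we recall it, combines a contractive power with the Kalman--Yakubovich--Popov lemma. Applying the maximum principle to matrix powers is also known; see for instance \cite[Lemma~5.2]{BM}. What this note adds is that one such sum proves both implications of Theorem~\ref{th:main} in all four cases.

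\section{The finite sum}
\label{sec:sum}

We first recall the three elementary facts that are needed.

\begin{itemize}
\item[(a)] If $X>0$ and $L_i(F,X)<0$, then $F$ is $\cD_i$-stable. Indeed, if $Fv=\lambda v$, then $v'L_i(F,X)v$ equals $(|\lambda|^2-1)\,v'Xv$ or $2\operatorname{Re}\lambda\;v'Xv$.
\item[(b)] If the eigenvalues of a matrix lie in the open unit disc, its powers tend to zero.
\item[(c)] (Maximum modulus principle \cite{Rudin}.) A scalar rational function with no pole in $K$ attains its largest modulus over $K$ on $\Gamma$. The half-plane reduces to the disc through $z=(1-\delta)/(1+\delta)$.
\end{itemize}

\begin{theorem}
\label{th:sum}
Let $i\in\{1,2\}$, and let $F(\delta)$ be a square rational matrix which has no pole in $K$ and is $\cD_i$-stable on $\Gamma$. Then there exist an integer $N\geq1$ and a rational matrix $T(\delta)$ with no pole in $K$ such that
\begin{equation}
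\label{eq:S}
S=\sum_{k=0}^{N-1}(T^k)'\,T^k
\end{equation}
satisfies $S\geq I$ and $L_i(F,S)<0$ everywhere on $K$.
\end{theorem}

\noindent{\bf Proof.} For a shift, take $T=F$. For a derivative, fix $a>\max_K\|F\|$ and take $T=(aI+F)(aI-F)^{-1}$, so that
\[
2a\,L_i(F,X)=(aI-F)'\,(T'XT-X)\,(aI-F).
\]
In both cases $T$ has no pole in $K$, and it suffices to obtain $T'ST-S<0$.

On $\Gamma$, the eigenvalues of $T$ are $\lambda$, respectively $(a+\lambda)/(a-\lambda)$, with $\lambda\in\cD_i$, so they lie in the open unit disc. By (b), the relatively open sets
\[
\{\delta\in\Gamma:\ \|T(\delta)^{2^j}\|<1\},\qquad j=0,1,2,\dots
\]
cover $\Gamma$. They increase with $j$, so by compactness one of them is $\Gamma$. Hence $\|T^N\|<1$ on $\Gamma$ for some $N$. Applying (c) to $u'T^Nv$, for all constant unit vectors $u$ and $v$, gives $\|T^N\|<1$ on $K$. The sum \eqref{eq:S} is at least its first term $I$, and it telescopes:
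\[
T'ST-S=(T^N)'\,T^N-I<0.\qquad\Box
\]

\section{Stability of Roesser models}

\subsection{2D Roesser models}
\label{sec:2D}

\noindent{\bf Proof of Theorem~\ref{th:main}.} {\em Sufficiency.} By \eqref{eq:Y} and (a), $A_{22}$ is $\cD_2$-stable, so $M$ has no pole in $K$. By \eqref{eq:P} and (a), $M$ is $\cD_1$-stable on $\Gamma$, whatever the form of $P$. By Theorem~\ref{th:sum} and (a), it is $\cD_1$-stable on $K$. This is \eqref{eq:stable}.

{\em Necessity.} Assume \eqref{eq:stable}. Theorem~\ref{th:sum}, with $i=2$ and the constant matrix $F=A_{22}$, gives $Y$. Apply it again with $i=1$ and $F=M$. Let $d$ be the monic least common denominator of the entries of $T$, and put $q=d^{N-1}$. Then $q$ has no zero in $K$, and $W_k=qT^k$ is a polynomial for $0\leq k<N$. Therefore
\begin{equation}
\label{eq:sos}
P=|q|^2S=\sum_{k=0}^{N-1}W_k'W_k
\end{equation}
satisfies \eqref{eq:P} on $K$. In the half-plane case this includes $\infty$, because $|\delta|^{-2\deg q}P(\delta)\to S(\infty)$.

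It remains to write \eqref{eq:sos} in the form \eqref{eq:form} on $\Gamma$. Since $P=\frac12P^H$, it is a sum of terms $(C\delta^l\bar\delta^m)^H$. On $\Gamma$ we have $\bar\delta=-\delta$ or $\delta\bar\delta=1$, so each monomial $\delta^l\bar\delta^m$ reduces to $\pm\delta^h$ or $\bar\delta^h$ with $h\geq0$. Finally, $(C\bar\delta^h)^H=(C'\delta^h)^H$.~$\Box$

\begin{remark}
When $K$ is the half-plane, $M$ is a rational function of $z=(1-\delta)/(1+\delta)$ with no pole in the closed unit disc, and the construction of $P$ can be carried out in the variable $z$. Since $z=1-2\delta/(1+\delta)$, this gives a solution on $\Gamma$ of the form $\big(\sum_hQ_h(\delta/(1+\delta))^h\big)^H$. This is the variant mentioned in \cite[Remark~1]{BHYM}. It needs no convention at infinity.
\end{remark}

The next result is not used in the proof above. It shows that the change of form over $K$ cannot be avoided.

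\begin{theorem}
\label{th:counter}
In each of the four cases, there is a stable system~\eqref{eq:roesser} with $k_1=2$ for which no matrix of the form \eqref{eq:form}, of any degree, satisfies \eqref{eq:P} throughout the interior of $K$.
\end{theorem}

\noindent{\bf Proof.} Let $z=\delta$ if $K$ is the disc, and $z=(1-\delta)/(1+\delta)$ otherwise. Let $c=0$ if ${\bf q}_1$ is a shift, and $c=1$ otherwise. Put
\[
M=-cI+4\begin{bmatrix}1-2z\\ 2z\end{bmatrix}\begin{bmatrix}-2z&1-2z\end{bmatrix}.
\]
As a function of $1/\delta$, this matrix is real, rational and proper. Its only pole is $0$, respectively $-1$, and lies in $\cD_2$. A minimal real realization therefore gives a system~\eqref{eq:roesser} with this $M$ and a $\cD_2$-stable $A_{22}$. Since $(M+cI)^2=0$, the only eigenvalue of $M$ is $-c\in\cD_1$. The system is stable.

Suppose that \eqref{eq:form} satisfies \eqref{eq:P} inside $K$. The diagonal entries $p_1,p_2$ of $P$ are then positive harmonic functions of $z$ in the open unit disc. Harnack's inequality \cite{Rudin} gives
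\[
\tfrac13\,p_j(0)\leq p_j(\tfrac12)\leq3\,p_j(0),\qquad j=1,2.
\]
With $e_1,e_2$ the standard basis, we evaluate the negative number $x'L_1(M,P)x$ as follows:
\[
\begin{array}{c|c|c|c|c}
c&z&x&Mx&x'L_1(M,P)x\\ \hline
0&0&e_2&4e_1&16p_1-p_2\\
0&1/2&e_1&-4e_2&16p_2-p_1\\
1&0&2e_1+e_2&2e_1-e_2&2(4p_1-p_2)\\
1&1/2&e_1-2e_2&-e_1-2e_2&2(4p_2-p_1)
\end{array}
\]
For either value of $c$, it follows that $4p_1(0)<p_2(0)$ and $4p_2(\frac12)<p_1(\frac12)$. Hence
\[
4p_1(0)<p_2(0)\leq3p_2(\tfrac12)<\tfrac34\,p_1(\tfrac12)\leq\tfrac94\,p_1(0),
\]
which contradicts $p_1(0)>0$.~$\Box$

\medskip
In \cite{BHYM}, the passage from $\Gamma$ to $K$ applies the maximum principle to reciprocals of eigenvalues of a Hermitian matrix. These functions are real-valued, so they are not holomorphic unless they are constant. In Theorem~\ref{th:sum}, the principle is applied to $T^N$, which is holomorphic.

\subsection{A comment on $n$D Roesser models}

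For an $n$D model, $\delta$ has $n-1$ components and $\Gamma$ becomes a product of circles and extended axes. Assume that $M$ is continuous and $\cD_1$-stable on $\Gamma$. Assume also that $M=G/g$ at the finite points of $\Gamma$, where $G$ is a matrix polynomial and $g$ is a scalar polynomial which does not vanish at these points.

The proof of Theorem~\ref{th:sum}, with $\Gamma$ in place of $K$ and without the use of (c), again gives the solution \eqref{eq:S} on $\Gamma$. A denominator of $T$ is $d=g$ for a shift and $d=\det(agI-G)$ for a derivative, and it has no zero at the finite points of $\Gamma$. Thus $|d|^{2N-2}S$ is a polynomial in $\delta$ and $\bar\delta$ which satisfies \eqref{eq:P} at all these points.

\section{Conclusion}

The polynomial Lyapunov condition for 2D Roesser models follows from the single estimate $\|T^N\|<1$. Extending this estimate from $\Gamma$ to $K$ gives sufficiency. Multiplying the associated finite sum by a scalar gives necessity. The resulting matrix has the form proposed in \cite{BHYM} on the unit circle or the imaginary axis. On the closed disc or half-plane, where that form can fail, it is still a solution, written as a sum of Hermitian squares.

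\end{document}
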